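# Tight Depth Efficiency Bounds for Rectifier Recurrent Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Khrulkov, Hrinchuk and Oseledets (2019) constructed a rectifier recurrent network of rank $R$ which, on sequences of length $T$ over $M$ templates, is matched only by shallow networks of width at least $\frac{2}{MT}\min(M,R)^{T/2}$. We show that the true order of this separation is $M^{T-1}/T$. Every function on the grid is realized by a shallow network of width at most $96M^{T-1}/T$, while an explicit recurrent network of rank one requires width more than $M^{T-1}/T$. The same lower bound holds with high probability for Gaussian recurrent networks of polynomial size, with or without weight sharing. This proves their conjecture on shared weights and, for Gaussian weights, their prediction that depth efficiency is typical.

## 1 Introduction

A recurrent neural network (RNN) is called *depth efficient* if a shallow network needs exponentially many units to compute the same scores. Khrulkov et al. (2019) studied this property for the rectifier nonlinearity $\xi(x,y)=\max(x,y,0)$. Their main expressivity theorem gives an RNN of rank at most $R$ whose shallow equivalents have width at least

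$$\frac{2}{MT}\min(M,R)^{T/2}. \tag{1}$$

They conjectured that (1) remains true when weights are shared across time. They also found an open set of RNNs that collapse to width one, but predicted from experiments that such networks become rare as $R$ grows.

The proof of (1) uses the rank of a matricization, which never exceeds $M^{T/2}$. We replace (1) by $M^{T-1}/T$, for every $R\ge1$, and prove that this is optimal up to an absolute constant. We then show that the optimal separation is typical: a random RNN, even with shared weights, needs at least half the shallow width of the hardest function on the grid. Like (1), these bounds concern exact realization.

## 2 Related work

Cohen et al. (2016) related depth efficiency to tensor decompositions, and Khrulkov et al. (2018) applied this approach to multiplicative RNNs. Cohen and Shashua (2016) introduced grid tensors to treat rectifiers. Their universality proof builds a tensor entry by entry, which takes width of order $M^T$. Levine et al. (2017) and Lizaire et al. (2026) study the different question of stacking recurrent layers. Grillo and Montúfar (2026) prove a depth hierarchy for generic feedforward networks with continuous inputs. We know of no published improvement of (1) for the model considered here.

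The closest work in method is that of Krishnan and Mossel (2026). They consider a function on $\{0,1\}^n$ whose values are products of square roots of primes. A ReLU network of constant width and depth $n+1$ computes it. Because its values are linearly independent over $\mathbb Q$, any ReLU network of depth $d$ and width $W$ computing it has $W^d=\Omega(2^n)$. Dimension counts of this kind go back to Shoup and Smolensky (1997). Our Lemma 4.3(a) is such a count, and the tensor in Theorem 4.2 is the $M$-letter version of the Krishnan–Mossel function. We claim neither idea. Our main contributions are the matching upper bound, the proof that independence arises in random networks, and the treatment of shared weights.

The upper bound comes from a reduction to a problem of covering words by insertions. We solve that problem with the sampling and recursion scheme of Cooper et al. (2002), as adapted to insertion codes by Lenz et al. (2021). The factor two in Lemma 4.3(b) parallels the comparison of maximal and typical ranks by Blekherman and Teitler (2015). For random networks we use the subspace argument of Odlyzko (1988) and Gaussian conditioning as in Bolthausen (2014).

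## 3 Generalized tensor networks

We recall the two architectures of Khrulkov et al. (2019). Throughout, $M,T\ge2$, $x^+=\max(x,0)$ is applied entrywise, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

### 3.1 Score functions

Fix $M$ templates and a feature map with values in $\mathbb R^M$. As in that paper, the matrix $F\in\mathbb R^{M\times M}$ whose rows are the features of the templates is assumed invertible. We identify the templates with the letters of $\Sigma=\{1,\dots,M\}$, and inputs with words $m\in\Sigma^T$. Since $F$ is invertible, every function $\Sigma\to\mathbb R$ is a linear function of the features.

**Shallow network.** A *unit* is a function

$$u(m)=\max\big(v_1(m_1),\dots,v_T(m_T),0\big),\qquad v_t:\Sigma\to\mathbb R .$$

A shallow network of width $W$ computes a real linear combination of $W$ units.

**RNN.** The parameters are matrices $C^{(t)}\in\mathbb R^{L\times M}$ and cores $G^{(t)}\in\mathbb R^{L\times R_{t-1}\times R_t}$. Here $R_0=R_T=1$, and the other $R_t$ equal the *rank* $R$. Put $c^{(t)}=C^{(t)}F^\top$, with columns $c^{(t)}(a)$, $a\in\Sigma$. The hidden states are

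$$h^{(0)}=0,\qquad h^{(t)}_k=\sum_{i,j}G^{(t)}_{ijk}\max\big(c^{(t)}_i(m_t),\,h^{(t-1)}_j,\,0\big), \tag{2}$$

and the score is $h^{(T)}$. The RNN is *shared* if $G^{(2)}=\dots=G^{(T-1)}$ and all the $C^{(t)}$ are equal.

**Gaussian RNN.** Here $F$ is orthogonal, as for one-hot features. The entries of $C^{(t)}$ are $\mathcal N(0,1)$ and those of $G^{(t)}$ are $\mathcal N(0,1/(LR_{t-1}))$, which is the usual fan-in scaling. All entries are independent, apart from the identifications made in the shared case. Each $c^{(t)}$ is then a standard Gaussian matrix.

### 3.2 Grid tensors

The *grid tensor* $\Gamma\in\mathbb R^{\Sigma^T}$ of a network lists its scores on all words. For a tensor $H\in\mathbb R^{\Sigma^T}$, let $w(H)$ be the least width of a shallow network with grid tensor $H$. Let $\dim_{\mathbb Q}H$ be the dimension of the $\mathbb Q$-vector space spanned by the entries of $H$.

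A *box* is a nonempty set $S_1\times\dots\times S_T\subseteq\Sigma^T$, and a *chain* is a nested sequence of boxes. Let $N(T)$ be the least number of chains whose box indicators $\mathbf 1_B$ together span $\mathbb R^{\Sigma^T}$.

## 4 Main results

Proofs not given in this section appear in Appendix A.

### 4.1 Universality

Our first theorem limits how large any separation can be.

**Theorem 4.1 (Universality).** *Every $H\in\mathbb R^{\Sigma^T}$ satisfies $w(H)\le 96\,M^{T-1}/T$.*

The proof rests on two lemmas. The first translates units into chains.

**Lemma 4.1.** *The units are exactly the functions*

$$\gamma_0+\sum_{k=1}^{n}\gamma_k(1-\mathbf 1_{B_k}), \tag{3}$$

*where $B_1\subseteq\dots\subseteq B_n$ is a chain and all $\gamma_k\ge0$. Every unit has such a representation with $n\le T(M-1)$.*

The second says that chains can be chosen to contribute, on average, a constant fraction of the largest possible number of new dimensions.

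**Lemma 4.2.** *For all $T\ge1$, $N(T)\le48\,M^{T-1}/T$.*

**Proof of Theorem 4.1.** A linear combination of the indicators of one chain has the form (3) with real coefficients. Separating positive from negative coefficients makes it a difference of two units. Hence

$$w(H)\le2N(T)\quad\text{for every }H, \tag{4}$$

and Lemma 4.2 applies. ∎

### 4.2 Expressivity

Call a tensor $\Gamma$ *extremal* if

$$w(\Gamma)\ge\frac{M^T-1}{T(M-1)}\qquad\text{and}\qquad w(\Gamma)\ge\frac12\max_H w(H).$$

By Theorem 4.1, every extremal tensor satisfies

$$\frac{M^{T-1}}{T}<w(\Gamma)\le\frac{96\,M^{T-1}}{T}.$$

**Lemma 4.3.**

*(a) Every tensor $H$ satisfies $\dim_{\mathbb Q}H\le1+T(M-1)\,w(H)$.*

*(b) If $\dim_{\mathbb Q}H=M^T$, then $H$ is extremal.*

*(c) For every $W$, the set $\{H:w(H)\le W\}$ is closed.*

A single hidden coordinate is enough to reach an extremal tensor.

**Theorem 4.2 (Expressivity I).** *There is an explicit RNN with $R=1$ and $L=M+1$ whose grid tensor is extremal. The same tensor is realized by an RNN with $R=1$ and $L\le2MT$ that uses identical weights at all $T$ steps.*

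The resulting bound exceeds (1) by a factor of at least $M^{T/2}/2$, whatever the value of $R$ in (1). By Lemma 4.3(c), extremality persists on an open set of weights, so rational weights also attain it.

The next theorem shows that no special choice of weights is needed.

**Theorem 4.3 (Expressivity II).** *Let $\Gamma$ be the grid tensor of a Gaussian RNN with $L>M$, and put $\eta=10\,TLM\,e^{-(L-M)/60}$.*

*(a) With or without sharing, with probability at least*

$$1-\eta-2(201M)^Te^{-R/120},$$

*we have $\dim_{\mathbb Q}\Gamma=M^T$, and so $\Gamma$ is extremal.*

*(b) Without sharing, $w(\Gamma)\ge M^{T-1}/(2T)$ with probability at least $1-\eta-4Te^{-R/120}$.*

For failure probability $\delta$ it suffices to take $L=M+O(\log(MT/\delta))$, with $R=O(T\log M+\log(1/\delta))$ in (a) and $R=O(\log(T/\delta))$ in (b). An almost sure statement is impossible, because of the open set of collapsing networks found by Khrulkov et al. (2019).

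Part (a) also makes separations of the Krishnan–Mossel type typical. Consider a feedforward ReLU network with $d$ hidden layers of width $W$ that reads one-hot encodings of the letters. Each of its outputs is a sum of products of parameters along paths starting at an input or a bias. There are at most $(MT+1)(W+1)^d$ such products. On the event in (a), this network can therefore realize $\Gamma$ only if $(W+1)^d\ge M^T/(MT+1)$.

**Shared case.** Theorem 4.2 proves the conjectured shared version of (1), with a stronger bound, but its cell grows with $T$. The conjecture also holds if a single cell must serve all lengths. For this we combine two standard devices, automaton simulation and Hadamard matrices.

**Theorem 4.4 (Expressivity III).** *For every $M$ there is a cell with $R=1$ and $L=4M+4$ whose $T$-fold iteration satisfies $w(\Gamma)\ge\frac{2}{MT}M^{T/2}$ for every even $T$. The entries of $\Gamma$ are $\pm1$. If $M$ is a power of two, the cell can be chosen so that mean squared error at most $\varepsilon$ on the grid requires shallow width at least $(1-\varepsilon)\frac{2}{MT}M^{T/2}$.*

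## 5 Conclusion

The largest shallow width that a rectifier RNN can force has order $M^{T-1}/T$. It is attained at rank one, under weight sharing, and by most Gaussian networks of polynomial size.

Two questions remain open. Lemma 4.3(c) gives a positive distance from an extremal tensor to all narrower networks, but no useful estimate of that distance. We also do not know whether one cell of size independent of $T$ can reach the optimal order. For constant error, and for a fixed cell, we prove only the exponent $T/2$ of Theorem 4.4.

## A Proofs

### A.1 Units and chains

**Proof of Lemma 4.1.** Let a unit $u$ take the values $\alpha_0<\dots<\alpha_n$. Then $\alpha_0=\max(0,\max_t\min_a v_t(a))$. Every larger value is a non-minimal value of some $v_t$, so $n\le T(M-1)$. The sets

$$B_k=\{m:u(m)\le\alpha_{k-1}\}=\prod_t\{a:v_t(a)\le\alpha_{k-1}\}$$

form a chain, and (3) holds with $\gamma_0=\alpha_0$ and $\gamma_k=\alpha_k-\alpha_{k-1}$.

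Conversely, given (3) with $B_k=\prod_tS_{k,t}$, put $v_t(a)=\gamma_0+\sum_k\gamma_k[a\notin S_{k,t}]$. For a fixed word $m$, each set $\{k:m_t\notin S_{k,t}\}$ is an initial segment of $\{1,\dots,n\}$. Their union $\{k:m\notin B_k\}$ is the longest of them. Thus (3) equals $\max_tv_t(m_t)$, which is nonnegative and hence a unit. ∎

**Proof of Lemma 4.2.** The chains $(\{1,\dots,a\}\times\{z\})_{a\le M}$, for $z\in\Sigma^{T-1}$, show that $N(T)\le M^{T-1}$. This covers $T\le48$. For $T>48$ we use induction, with

$$k=2\lfloor T/3\rfloor,\qquad p=24/T .$$

*Step 1: an order on words.* Identify $\Sigma$ with $\mathbb Z_M$. For a word $x$, put $x_0=0$ and define the *gaps* $g_t(x)\in\{0,\dots,M-1\}$ by $g_t(x)\equiv x_t-x_{t-1}$. Words correspond bijectively to gap sequences. Order $\Sigma^k$ lexicographically by gaps, and call the largest word of a box its *leader*. If every word is the leader of some box in a family, then the indicators of that family span $\mathbb R^{\Sigma^k}$, by triangularity.

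*Step 2: a chain for each shorter word.* Let $y\in\Sigma^{k-1}$. For $1\le t\le k-1$ and $0\le a\le g_t(y)$, define

$$J_{t,a}=\{y_{t-1},y_{t-1}+1,\dots,y_{t-1}+a\},\qquad J_t=J_{t,g_t(y)},$$

$$B_{t,a}(y)=J_1\times\dots\times J_{t-1}\times J_{t,a}\times\{y_t\}\times\dots\times\{y_{k-1}\}\subseteq\Sigma^k .$$

These boxes grow with $a$, and $B_{t,g_t(y)}(y)=B_{t+1,0}(y)$ for $t<k-1$. So they form a chain. Maximizing the gaps one after another shows that the leader of $B_{t,a}(y)$ is

$$(y_1,\dots,y_{t-1},\ y_{t-1}+a,\ y_t,\dots,y_{k-1}). \tag{5}$$

*Step 3: most words are leaders in many chains.* Call an odd position $t<k$ *free* for $x\in\Sigma^k$ if $g_t(x)\ge1$ and $g_t(x)+g_{t+1}(x)\le M-1$. Deleting the letter at a free position $t$ gives a word $y$ with $g_t(y)=g_t(x)+g_{t+1}(x)$. By (5), $x$ is the leader of $B_{t,g_t(x)}(y)$.

Two free positions $s<t$ give different words $y$. Indeed, their letters at position $t-1$ are $x_t$ and $x_{t-1}$, which differ because $g_t(x)\ge1$.

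For uniformly random $x$, the gaps are independent and uniform. The $k/2$ odd positions are therefore free independently, each with probability $(M-1)/(2M)\ge1/4$.

*Step 4: sampling.* Select the chain of each $y\in\Sigma^{k-1}$ independently with probability $p$. Let $n$ be the number of selected chains, and let $U\subseteq\Sigma^k$ be the set of words that lead no box of a selected chain. Then $\mathbb E\,n=pM^{k-1}$. By Step 3,

$$\mathbb E|U|\le M^k(1-p/4)^{k/2}\le M^ke^{-pk/8}\le M^k/6,$$

since $pk/8\ge2(T-2)/T>\ln6$.

*Step 5: recursion.* By Step 1, the indicators of the selected boxes and of the points of $U$ span $\mathbb R^{\Sigma^k}$. Take the product of each selected chain with each point of $\Sigma^{T-k}$. Take also the product of each point of $U$ with each chain of an optimal family in $\Sigma^{T-k}$. The resulting chains span $\mathbb R^{\Sigma^T}$, so

$$N(T)\le nM^{T-k}+|U|\,N(T-k).$$

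Taking expectations, and using the induction hypothesis and $T-k\ge T/3$, we obtain

$$N(T)\le\frac{24M^{T-1}}{T}+\frac{M^k}{6}\cdot\frac{48M^{T-k-1}}{T-k}\le\frac{48M^{T-1}}{T}.\qquad∎$$

**Proof of Lemma 4.3.** Write $H=\sum_{r=1}^{w(H)}\lambda_ru_r$, with each $u_r$ in the form (3), with coefficients $\gamma_{r,k}$ and at most $T(M-1)$ boxes.

(a) Every entry of $H$ is an integer combination of the number $\sum_r\lambda_r\gamma_{r,0}$ and the numbers $\lambda_r\gamma_{r,k}$ with $k\ge1$.

(b) The first condition of extremality follows from (a). For the second, append the full box $\Sigma^T$ to each of the $w(H)$ chains, and let $V$ be the real span of all their indicators. Then $H\in V$. Since $V$ is spanned by rational vectors, it is either the whole space or annihilated by a nonzero rational functional. The latter would give a rational relation among the entries of $H$. Hence $N(T)\le w(H)$, and (4) completes the proof.

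(c) Fix $W$ chains and the signs of the $W$ output weights. By Lemma 4.1, the tensors so obtained form a finitely generated cone, which is closed. The set in question is a finite union of such cones. ∎

### A.2 Networks of rank one

For $R=1$, a step of (2) maps $h$ to $\sum_iG_i\max(c_i(a),h,0)$ on reading the letter $a$. We call the $i$th term a *channel*, with weight $G_i$ and input $c_i(a)$.

**Proof of Theorem 4.2.** Take distinct primes $p_{t,a}$ for $t\le T$ and $a\in\Sigma$. Let $\rho_{t,a}$ be a rational multiple of $\sqrt{p_{t,a}}$ lying in $[4,4\cdot2^{1/T}]$, and put

$$\Gamma_m=\prod_{t=1}^T\rho_{t,m_t}.$$

Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). So $\Gamma$ is extremal by Lemma 4.3(b). The product of the first $t$ factors lies in $I_t=[4^t,2\cdot4^t]$. Put $K=2\cdot4^{T-1}$.

*Unshared realization.* Step $1$ uses one channel with weight $1$ and input $\rho_{1,a}$; its other channels have weight zero. At step $t\ge2$, channel $i\le M$ has weight $\rho_{t,i}$ and input $K[i\ne a]$. Channel $M+1$ has weight $-1$ and input $K\sum_{i\ne a}\rho_{t,i}\ge K$. For $0\le h\le K$ the output is $\rho_{t,a}h$, so the network computes $\Gamma$.

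*Shared realization.* The intervals $I_t$ are disjoint. Define $\phi_a$ on $[0,K]$ by $\phi_a(0)=\rho_{1,a}$, by $\phi_a(h)=\rho_{t+1,a}h$ on $I_t$ for $1\le t<T$, and by linear interpolation in between. Starting at $0$ and applying $\phi_{m_1},\dots,\phi_{m_T}$ gives $\Gamma_m$.

Let $b_1,\dots,b_{2T-2}$ be the left endpoints of the linear pieces. For suitable real coefficients,

$$\phi_a(h)=\beta_a+\sum_k\gamma_{a,k}\max(b_k,h)\qquad(0\le h\le K).$$

For each pair $(a',k)$, use a channel of weight $\gamma_{a',k}$ whose input is $b_k$ if $a=a'$ and $K$ otherwise. These channels sum to $\phi_a(h)-d_a$, where $d_a$ does not depend on $h$. Two more channels, with weights $1,-1$ and inputs $K+d_a^+$, $K+(-d_a)^+$, add $d_a$. In total, $L=M(2T-2)+2\le2MT$. ∎

### A.3 Gaussian networks

We first give a deterministic criterion for independence over $\mathbb Q$, and then verify it with high probability.

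Call an $L\times M$ matrix $c$ *regular* if:

- **(R1)** every column satisfies $0<\|c(a)^+\|^2\le4L/5$;
- **(R2)** for every $\tau\in(0,1]$, the matrix with entries $[c_i(a)<\tau]$ has rank $M$.

Write $h^{(t)}(m)$ for the hidden state on input $m$. Call $m$ *good* if there are indices $j_1,\dots,j_{T-1}$ with $0<h^{(t)}_{j_t}(m)\le1$ for all $1\le t<T$. In the shared case we also require these indices to be distinct.

**Lemma A.1.** *Suppose that every $c^{(t)}$ is regular, and that the entries of the $c^{(t)}$ and $G^{(t)}$, with shared entries counted once, are algebraically independent over $\mathbb Q$. Then the numbers $\Gamma_m$, for good $m$, are linearly independent over $\mathbb Q$.*

**Proof.** Run the network on a word $m'$, and replace each maximum in (2) by an argument that attains it. Choose the hidden coordinate if it is strictly the largest. Otherwise choose $c^{(t)}_i(m'_t)$ if that is positive, and $0$ if not. Unrolling the recursion expresses $\Gamma_{m'}$ as the value of an integer polynomial $P_{m'}$ in the parameters.

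The terms of $P_{m'}$ that contain an entry of $G^{(1)}$ are indexed by paths $(i_1,\dots,i_T;\,j_1,\dots,j_{T-1})$. With $j_0=j_T=1$, a path contributes the monomial

$$c^{(1)}_{i_1}(m'_1)\prod_{t=1}^TG^{(t)}_{i_tj_{t-1}j_t} \tag{6}$$

with coefficient

$$\big[c^{(1)}_{i_1}(m'_1)>0\big]\prod_{t=2}^T\big[h^{(t-1)}_{j_{t-1}}(m')>c^{(t)}_{i_t}(m'_t)^+\big].$$

Now fix a good word $m$ and its indices $j_t$, and put $\tau_t=h^{(t)}_{j_t}(m)$. By (R1), fix $i_1$ with $c^{(1)}_{i_1}(m_1)>0$. For $\mathbf i=(i_2,\dots,i_T)$, let $\mu_{\mathbf i}$ be the monomial (6) with these indices and first letter $m_1$.

The monomial $\mu_{\mathbf i}$ determines its path and first letter. Without sharing this is immediate. With sharing, the factor from $G^{(1)}$ determines $i_1$ and $j_1$, and the factor from $c^{(1)}$ determines the letter. For $2\le t<T$, exactly one factor from the shared core has middle index $j_{t-1}$, because the indices are distinct. That factor determines $i_t$ and $j_t$. Finally, the factor from $G^{(T)}$ determines $i_T$.

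By (R2), for each $t\ge2$ there is $\psi^{(t)}\in\mathbb R^L$ such that

$$\sum_i\psi^{(t)}_i\,[c^{(t)}_i(a)<\tau_{t-1}]=[a=m_t]\qquad\text{for all }a\in\Sigma .$$

Define a linear functional on polynomials by

$$\Psi_m(P)=\sum_{\mathbf i}\Big(\prod_{t=2}^T\psi^{(t)}_{i_t}\Big)\cdot(\text{coefficient of }\mu_{\mathbf i}\text{ in }P).$$

Then

$$\Psi_m(P_{m'})=[m'_1=m_1]\prod_{t=2}^T\ \sum_i\psi^{(t)}_i\big[h^{(t-1)}_{j_{t-1}}(m')>c^{(t)}_i(m'_t)^+\big].$$

If $m'$ and $m$ agree in their first $t-1$ letters, the hidden coordinate in the $t$th factor equals $\tau_{t-1}>0$, so that factor is $[m'_t=m_t]$. Considering the first position at which the words differ gives $\Psi_m(P_{m'})=[m'=m]$.

By algebraic independence, a rational relation $\sum q_{m'}\Gamma_{m'}=0$ implies the polynomial identity $\sum q_{m'}P_{m'}=0$. Applying $\Psi_m$ yields $q_m=0$ for every good $m$. ∎

For a standard normal variable $X$ we have $\mathbb E\,e^{(X^+)^2/8}=\frac12+\frac1{\sqrt3}$, and $(\frac12+\frac1{\sqrt3})e^{-3/32}<e^{-1/60}$. Hence a standard Gaussian vector $y\in\mathbb R^n$ satisfies

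$$\Pr\big(\|y^+\|^2>3n/4\big)\le e^{-n/60}. \tag{7}$$

**Lemma A.2.** *For $L>M$, a standard Gaussian $L\times M$ matrix fails to be regular with probability at most $10LMe^{-(L-M)/60}$.*

**Proof.** By (7), condition (R1) fails with probability at most $M(2^{-L}+e^{-L/60})$.

For (R2), first fix $\tau\in(0,1]$ and a set of $L-1$ rows. The entries $[c_i(a)<\tau]$ are independent, and each takes either value with probability at most $0.85$. In a subspace of dimension $d$, some $d$ coordinates determine all the others. So a column lies in the span of $d$ earlier columns with probability at most $0.85^{L-1-d}$. Summing over $0\le d<M$, the rank is below $M$ with probability at most $7\cdot0.85^{L-M}$.

It suffices to check (R2) at $\tau=1$ and at those entries of $c$ that lie in $(0,1]$, since raising $\tau$ to the nearest such value does not change the matrix. For each entry, condition on its value and apply the preceding estimate to the other $L-1$ rows. The total failure probability is at most

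$$\big(2M+7(LM+1)\big)e^{-(L-M)/60}\le10LMe^{-(L-M)/60}.\qquad∎$$

Call $y\in\mathbb R^R$ *balanced* if $\|y^+\|^2\le4R/5$ and at least $R/30$ of its coordinates lie in $(0,1/2)$.

**Lemma A.3.**

*(a) A standard Gaussian vector in $\mathbb R^R$ is balanced with probability at least $1-2e^{-R/120}$.*

*(b) If $Y$ is a standard Gaussian $R\times d$ matrix, then with probability at least $1-2\cdot201^de^{-R/120}$, the vector $Yv$ is balanced for every unit vector $v$.*

**Proof.** A standard normal variable lies in $[0.1,0.4]$ with probability greater than $0.115$. By (7) and Hoeffding's inequality, a standard Gaussian vector $y$ satisfies

$$\|y^+\|^2\le3R/4,\qquad\#\{j:0.1\le y_j\le0.4\}\ge R/20 \tag{8}$$

except with probability at most $e^{-R/60}+e^{-2(0.065)^2R}\le2e^{-R/120}$. This proves (a).

For (b), take a $\frac1{100}$-net of the unit sphere with at most $201^d$ points. With the stated probability, $Yv_0$ satisfies (8) for every net point $v_0$. Let $S=\max_{\|v\|=1}\|(Yv)^+\|$. The function $v\mapsto\|(Yv)^+\|$ is subadditive and positively homogeneous. Therefore $S\le\sqrt{3R/4}+S/100$, which gives $S^2\le4R/5$.

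Applying this bound to $u$ and $-u$ gives $\|Yu\|^2\le1.6R\|u\|^2$ for all $u$. So if $\|v-v_0\|\le\frac1{100}$, the vectors $Yv$ and $Yv_0$ differ by $0.1$ or more in at most $0.016R$ coordinates. At least $(0.05-0.016)R\ge R/30$ coordinates of $Yv$ thus lie in $(0,1/2)$. ∎

**Proof of Theorem 4.3.** The free parameters have a joint density, and there are only countably many nonzero rational polynomials. So the parameters are almost surely algebraically independent. By Lemma A.2, all the $c^{(t)}$ are regular except with probability at most $\eta$. Condition on regular values of these matrices, which does not affect the law of the cores, and fix a word $m$.

For $1\le t<T$, write (2) as $h^{(t)}=Z^{(t)}z_t$. Here $Z^{(t)}$ is the rescaled core, viewed as a standard Gaussian $R\times LR_{t-1}$ matrix, and

$$(z_t)_{ij}=\frac{\max(c^{(t)}_i(m_t),h^{(t-1)}_j,0)}{\sqrt{LR_{t-1}}}.$$

Put $s_t=\|z_t\|$, which is positive by (R1), and $y_t=h^{(t)}/s_t$.

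Suppose that all the $y_t$ are balanced. With $s_0=0$,

$$s_t^2\le\frac{\|c^{(t)}(m_t)^+\|^2}{L}+\frac{\|(h^{(t-1)})^+\|^2}{R_{t-1}}\le\frac45+\frac45s_{t-1}^2 .$$

By induction $s_t\le2$, so every $h^{(t)}$ with $1\le t<T$ has at least $R/30$ coordinates in $(0,1)$. Without sharing, $m$ is then good. With sharing, $m$ is good provided $R\ge30T$, since distinct indices can be chosen greedily. We may assume $R\ge30T$ in (a), because otherwise its probability bound is negative.

*Without sharing.* The matrix $Z^{(t)}$ is independent of $z_t$, so each $y_t$ is standard Gaussian. By Lemma A.3(a),

$$\Pr(m\text{ is not good})\le2Te^{-R/120}. \tag{9}$$

*With sharing.* Now $Z^{(2)}=\dots=Z^{(T-1)}=Z$. Apply the Gram–Schmidt process to $z_2,\dots,z_{T-1}$, obtaining orthonormal vectors $e_2,\dots,e_{T-1}$ with $z_t\in\operatorname{span}(e_2,\dots,e_t)$. Whenever $z_t$ lies in the preceding span, use in its place the first coordinate vector outside that span. Put $\zeta_1=y_1$, and $\zeta_t=Ze_t$ for $2\le t<T$. Then

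$$h^{(t)}=\sum_{r=2}^t\langle z_t,e_r\rangle\,\zeta_r\qquad(2\le t<T). \tag{10}$$

By induction, $z_t$ and $e_t$ are functions of $\zeta_1,\dots,\zeta_{t-1}$.

We claim that, given $\zeta_1,\dots,\zeta_{t-1}$, the restriction of $Z$ to the orthogonal complement of $e_2,\dots,e_{t-1}$ is standard Gaussian. For $t=2$ this holds because $Z$ is independent of $Z^{(1)}$. If it holds for $t$, then $e_t$ is fixed under the conditioning. By rotation invariance, $Ze_t$ is then standard Gaussian and independent of the restriction of $Z$ to the remaining complement. This gives the claim for $t+1$.

It follows that $Y=(\zeta_1,\dots,\zeta_{T-1})$ is a standard Gaussian matrix. By (10) and $y_1=\zeta_1$, every $y_t$ equals $Yv$ for some unit vector $v$. Lemma A.3(b) gives

$$\Pr(m\text{ is not good})\le2\cdot201^Te^{-R/120}. \tag{11}$$

By (9), the estimate (11) also holds without sharing. A union bound over the $M^T$ words, followed by Lemmas A.1 and 4.3(b), proves (a).

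For (b), Markov's inequality and (9) show that at least half of the words are good, except with probability at most $4Te^{-R/120}$. Lemmas A.1 and 4.3(a) then give

$$w(\Gamma)\ge\frac{M^T/2-1}{T(M-1)}\ge\frac{M^{T-1}}{2T},$$

where the last step uses $M^{T-1}\ge2$. ∎

### A.4 One cell for all lengths

**Proof of Theorem 4.4.** Let $A$ be an invertible $M\times M$ matrix with entries $\pm1$. For example, take $A_{ab}=1$ exactly when $a\le b$. If $M$ is a power of two, take a Hadamard matrix instead, so that $AA^\top=MI$.

Put $Q=2M+2$ and define $\sigma:\Sigma\times\{0,\dots,Q-1\}\to\mathbb Z$ by

$$\sigma(b,e)=2b+e,\qquad\sigma(b,2a+e)=(2e-1)A_{ab}\qquad(a,b\in\Sigma,\ e\in\{0,1\}).$$

Set $\sigma(b,Q)=0$ and $\Delta_q(b)=\sigma(b,q)-\sigma(b,q+1)$. Choose $K\ge2\max_{q,b}|\Delta_q(b)|$, and consider the cell with $2Q=4M+4$ channels

$$h\mapsto\sum_{q=0}^{Q-1}K\Big(\max\big(q+\tfrac12+\tfrac{\Delta_q(b)}K,\,h,\,0\big)-\max\big(q+\tfrac12,\,h,\,0\big)\Big).$$

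For an integer $h\le Q-1$, the $q$th summand is $\Delta_q(b)[h^+\le q]$, so the output is $\sigma(b,h^+)$. Reading the letters $a,b$ therefore sends $0$ to $-A_{ab}$, and sends $h=\pm1$ to $hA_{ab}$. For even $T$ we obtain

$$\Gamma_m=-\prod_{s=1}^{T/2}A_{m_{2s-1}m_{2s}}.$$

Arrange tensors as matrices, with rows indexed by the letters in odd positions and columns by those in even positions. Then $\Gamma$ becomes $-A^{\otimes T/2}$, which has rank $n=M^{T/2}$.

A row of a matricized unit is determined by the value of a unit in the $T/2$ odd positions. By the proof of Lemma 4.1 there are at most $\frac T2(M-1)+1\le MT/2$ such values. Hence a shallow network of width $W$ has matrix rank $r\le WMT/2$, as in Claim 9 of Cohen and Shashua (2016). Exact realization requires $r=n$, which gives the first bound.

If $A$ is Hadamard, all singular values of $A^{\otimes T/2}$ equal $\sqrt n$. By the Eckart–Young theorem, a matrix of rank $r$ has squared Frobenius distance at least $(n-r)n$ from it. The mean squared error over the $n^2$ entries is thus at least $1-r/n$. Error at most $\varepsilon$ forces $r\ge(1-\varepsilon)n$, which gives the second bound. ∎
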